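# Optimal Approximation Guarantees for Revealing Positive and Negative Role Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the role model problem of Blum, Naggita, Walter and Wang, a social planner discloses the labels of at most $K$ role models so that more of $n$ agents follow a positive one. When every agent has at most $c$ negative neighbors, their main theorem secures a $(1-1/e)/c$ fraction of the optimal welfare gain. For every $c\ge2$, we improve this fraction to $1/\min\{c,K,\sqrt n\}$. In particular, the ratio $1/\sqrt n$ is achievable with no bound on the neighborhoods. We also prove matching hardness results. For every fixed $c\ge2$, the ratio $1/c$ is optimal under the Small-Set Expansion Hypothesis, and a reverse reduction shows that an assumption of this kind is needed. We further rule out the ratios $(\log c)^{\beta}/c$, for some constant $\beta$, and $n^{-1/2+\varepsilon}$, by reduction from a cut problem whose NP-hardness was recently announced. Lastly, when agents form $w$ groups, every group can simultaneously receive a $1/(cw)$ fraction of its full-budget optimum. This ratio is also optimal under the Small-Set Expansion Hypothesis.

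## 1 Introduction

Suppose a trade association publishes a few case studies for apprentices, who learn mostly by copying workers they know. Praising a careful worker settles the choice of every apprentice who knows that worker. Warning against a careless worker only removes one option. Warnings reinforce each other, however: an apprentice who has been warned about every careless acquaintance is certain to choose well. With limited space, the association has to weigh endorsements, whose effects overlap, against warnings, whose effects compound.

Blum, Naggita, Walter and Wang [BNWW26] model such situations by a bipartite graph between *agents* and labeled *targets*. The *welfare gain* from revealing some labels is the increase in the expected number of agents who emulate a positive target. This gain is not submodular. Their main theorem [BNWW26, Theorem 2] applies the greedy algorithm to a submodular proxy. It obtains the ratio $(1-1/e)/c$ when agents are *$c$-bounded*, that is, have at most $c$ negative neighbors. The same bound appears in [Nag26], and we know of no later improvement. This paper determines the best possible ratio.

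**Contributions.**

1. For $c\ge2$, a deterministic polynomial-time algorithm achieves the ratio $1/\min\{c,K,\sqrt n\}$. A sharper analysis of proxy-greedy could not give this, since its ratio is at most $1-e^{-1/c}<1/c$ (Section 3.2).
2. With $w$ groups and a budget of $\lceil K/w\rceil$ per group, each group can be given a $1/(cw)$ fraction of what it could gain from the whole budget (Section 3.3).
3. For every fixed $c\ge2$, both $1/c$ and $1/(cw)$ are optimal under the Small-Set Expansion Hypothesis (SSEH). Conversely, the gap problem at ratio $1/c$ reduces to small-set expansion (Section 3.4).
4. The Weighted Cut Gap problem reduces to achieving the ratio $(\log c)^\beta/c$, and also to achieving $n^{-1/2+\varepsilon}$ (Section 3.4).

The algorithmic results and all reductions are unconditional. Reading item 4 as NP-hardness relies on the preprints [Ope26, Ras26], which we cite without reproving.

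### 1.1 Related Work

**Maximization without submodularity.** Das and Kempe [DK11] show that greedy achieves $1-e^{-\gamma}$ for monotone functions with submodularity ratio $\gamma$. For $c$-bounded agents one can take $\gamma=1/c$. The resulting ratio $1-e^{-1/c}$ is the best we can extract from earlier work. It is about $0.393$ for $c=2$, compared with $0.316$ in [BNWW26] and $0.5$ here. Sviridenko, Vondrák and Ward [SVW17] showed that a linear part of an objective need not suffer the $1-1/e$ loss. Our analysis shares that idea, and uses the classical factor-two charging argument for greedy [FNW78]. Our fairness result uses pipage rounding [AS04, CCPV11].

**Small-set expansion.** Raghavendra and Steurer [RS10] introduced the SSEH. It has been applied to objectives with complementarities [FI14], to vertex expansion [LRV13], and to dense subhypergraphs [Man17, GL22]. Our reduction samples several neighbors of a common vertex, as in [LRV13]. Unlike in the dense subhypergraph problem, partly selected hyperedges have value in our setting, and that value determines the threshold.

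**Cut problems and gap amplification.** Rashkovits [Ras26] extracted the Weighted Cut Gap problem from OpenAI's work on uniform sparsest cut [Ope26], and used it to obtain a small constant gap for Densest $k$-Subgraph. We need a much larger gap, of a kind that Manurangsi [Man17] obtained under the SSEH. We derive it by a tensorization argument in the style of Marton [Mar86] and Bobkov and Götze [BG99], and then amplify it with expander walks as in [AFWZ95].

## 2 Problem Formulation

An instance consists of a bipartite graph between $n$ agents $\mathcal X$ and targets $\mathcal T=\mathcal T^+\cup\mathcal T^-$, together with a budget $1\le K\le|\mathcal T|$. Agent $x$ has $p_x$ positive neighbors $N^+(x)$ and $q_x$ negative neighbors $N^-(x)$. Let $d_x=p_x+q_x$, and write $x\sim t$ for adjacency.

**The agents' choices.** Suppose the labels of $S\subseteq\mathcal T$ are revealed. An agent with a revealed positive neighbor is *covered*, and emulates such a neighbor. Any other agent emulates a uniformly random unrevealed neighbor. Revealing cannot help an agent with $p_x=0$ or $q_x=0$, so we discard these agents.

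A covered agent's probability of emulating a positive target rises by $h_x=q_x/d_x$. For an uncovered agent with $j$ revealed negative neighbors, it rises by
$$g_x(j)=\frac{p_x}{d_x-j}-\frac{p_x}{d_x}\le g_x(q_x)=h_x .$$

**The planner's objective.** The welfare gain $G(S)$ is the sum of these increases. The planner seeks $\mathrm{OPT}=\max_{|S|\le K}G(S)$. An algorithm has *ratio* $\alpha$ if it always returns a set $S$ with $|S|\le K$ and $G(S)\ge\alpha\,\mathrm{OPT}$. For a vector $y$ and a set $U$, we write $y(U)=\sum_{u\in U}y_u$.

### 2.1 The Gain from Negative Targets

Let $s_x=g_x(1)$ be the gain from the first warning. The proxy of [BNWW26] replaces $g_x(j)$ by $js_x$. Direct calculation gives
$$g_x(j)=js_x\,\frac{d_x-1}{d_x-j}=js_x+s_x\,\frac{j(j-1)}{d_x-j}.\tag{1}$$
Define
$$\rho=\max\left\{2,\ \max_x\frac{d_x-1}{d_x-\min\{q_x,K\}}\right\}.$$

**Proposition 1.** *Each increment $g_x(j+1)-g_x(j)$ is at least $s_x$, and $g_x(j)\le\rho js_x$ for $j\le\min\{q_x,K\}$. If all agents are $c$-bounded and have at least $p\ge1$ positive neighbors, then*
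$$\rho\le\max\left\{2,\ 1+\frac{\min\{c,K\}-1}{p}\right\}.$$

*Proof.* The first claim holds because $g_x$ is convex, and the second follows from (1). For the third, put $j=\min\{q_x,K\}$. Then $\frac{d_x-1}{d_x-j}=1+\frac{j-1}{d_x-j}$ and $d_x-j\ge p$. ∎

## 3 The Standard Model

We first give the algorithm and its guarantee, then treat groups, and finish with hardness. Longer proofs appear in the appendices.

### 3.1 The Split Greedy Algorithm

**Overview of Algorithm 1.** The algorithm tries every division of the budget and reveals the positive targets first. It is one of the two branches of the *interactive heuristic greedy* method in Appendix C of [BNWW26], where it is proposed without an approximation guarantee.

> **Algorithm 1 (Split Greedy).** For each $\kappa=0,\dots,K$:
>
> 1. Start from $S_\kappa=\emptyset$.
> 2. Repeat $\kappa$ times: add the positive target with the largest marginal gain in $G$.
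> 3. Repeat $K-\kappa$ times: add the negative target with the largest marginal gain in $G$.
>
> Return the set $S_\kappa$ with the largest gain. A phase ends early if it runs out of targets.

The algorithm evaluates $G$ at most $O(K^2|\mathcal T|)$ times.

### 3.2 Approximation Guarantees

**Theorem 1.** *Algorithm 1 has ratio $1/\rho$. Moreover, if all agents are $c$-bounded with $c\ge2$, where $c$ need not be constant, then its output $S$ satisfies*
$$G(S)\ge\frac{\mathrm{OPT}}{\min\{c,\,K,\,\sqrt n\}}.$$

*Proof.* Let an optimal set consist of positive targets $P^\star$ and negative targets $N^\star$. Consider the run with $\kappa=|P^\star|$. Let $X^\star$ be the set of agents covered by $P^\star$, and let $X$ be the set covered in the positive phase.

At each of the $\kappa$ positive steps, some member of $P^\star$ has marginal gain at least $h(X^\star\setminus X)/\kappa$. Hence
$$h(X)\ge h(X^\star\setminus X).$$
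This also holds when $\kappa=0$.

By Proposition 1, an unrevealed negative target $t$ has marginal gain at least $D_X(t)=\sum_{x\notin X,\,x\sim t}s_x$ throughout the negative phase. Order $N^\star$ by decreasing $D_X$. Before negative step $i\le|N^\star|$, one of the first $i$ members of $N^\star$ is still unrevealed. So the negative phase gains at least
$$R=\sum_{t\in N^\star}D_X(t)=\sum_{x\notin X}j_xs_x,\qquad\text{where } j_x=|N^\star\cap N^-(x)|.$$
Since $j_x\le\min\{q_x,K\}$ and $\rho\ge2$,
$$\mathrm{OPT}\le h(X)+h(X^\star\setminus X)+\sum_{x\notin X}g_x(j_x)\le2h(X)+\rho R\le\rho\,G(S_\kappa).$$
This proves the first claim. For $K\ge2$ we have $\rho\le\min\{c,K\}$, and for $K=1$ the algorithm is exact. Thus the ratio is at least $1/\min\{c,K\}$.

Now consider the run with $\kappa=K$. By induction, its gain after $i\le\min\{K,n\}$ steps is at least the sum of the $i$ largest values $h_x$. Indeed, either those $i$ agents are all covered before step $i$, or covering one of them is an available move. Therefore
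$$G(S_K)\ge\min\{1,K/n\}\,h(\mathcal X)\ge\min\{1,K/n\}\,\mathrm{OPT}.$$
Finally, $\max\{1/K,K/n\}\ge1/\sqrt n$. ∎

By Proposition 1, the ratio rises to $p/(p+c-1)$ if every agent has at least $p$ positive neighbors, for any $p\le c-1$. The two main algorithms of [BNWW26] do not reach the ratio in Theorem 1.

**Proposition 2.** *For every $c\ge2$, the worst-case ratios of proxy-greedy and of the classic greedy algorithm on $c$-bounded instances are at most $1-e^{-1/c}$.*

The example is in Appendix A.

### 3.3 Fairness

Suppose the agents are divided into $w$ groups. Let $\mathrm{OPT}^K_a$ be the largest gain that group $a$ can obtain from $K$ reveals. As in [BNWW26], each group is allotted $\lceil K/w\rceil$ reveals. Their proxy argument gives each group a $(1-1/e)/(cw)$ fraction of $\mathrm{OPT}^K_a$.

**Theorem 2.** *One can choose $\lceil K/w\rceil$ or fewer targets per group, in polynomial time, so that every group $a$ gains at least $\mathrm{OPT}^K_a/(\rho w)$. For $c$-bounded agents with $c\ge2$, this is at least $\mathrm{OPT}^K_a/(cw)$.*

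*Proof sketch.* We solve a linear relaxation for each group, scale the solution by $1/w$, and round it at a loss of a factor $\rho$. The full proof is in Appendix B.

### 3.4 Hardness Results

#### The exact threshold for fixed $c$

We represent a regular weighted graph on $V$ by a symmetric, nonnegative rational matrix $A$ with unit row sums. For any matrix $A$, write $A(U,U')=\sum_{u\in U,v\in U'}A_{uv}$ and $A(U)=A(U,U)$. We compare two promise problems.

- **SSE$(\eta)$.** Given $A$ and $k\le|V|$, distinguish YES: some $k$-set $U$ has $A(U)\ge(1-\eta)k$, from NO: every $k$-set $U$ has $A(U)\le\eta k$.
- **Gap-Welfare$(c,\varepsilon)$.** Given a $c$-bounded instance and $W>0$, distinguish YES: $\mathrm{OPT}\ge W$, from NO: $\mathrm{OPT}\le(1+\varepsilon)W/c$.

The SSEH [RS10] asserts that SSE$(\eta)$ is NP-hard for every $\eta\in(0,1/2)$, even when $k/|V|$ is a constant depending on $\eta$.

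**Theorem 3.** *Fix $c\ge2$. The following hold under polynomial-time many-one reductions.*

*(a) For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that SSE$(\eta)$ reduces to Gap-Welfare$(c,\varepsilon)$. Hence, under the SSEH, the ratio $1/c+\varepsilon$ is NP-hard to achieve. So are the ratio $p/(p+c-1)+\varepsilon$ for agents with $p$ positive neighbors, and the ratio $1/(cw)+\varepsilon$ in Theorem 2, for fixed $p$ and $w$.*

*(b) For every $\eta\in(0,1/2)$ there is $\varepsilon>0$ such that Gap-Welfare$(c,\varepsilon)$ reduces to SSE$(\eta)$.*

*Proof sketch.* For (a), an agent's negative neighbors are $c$ random neighbors of one vertex. A non-expanding set removes all negative options of almost every agent it touches, while an expanding set usually removes just one. For (b), we run several tests, each of which can certify a gain above the NO threshold. If none does, any solution reaching the YES threshold must be close to a non-expanding set of negative targets with nearly equal degrees. The full proof is in Appendix C.

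By part (b), NP-hardness of Gap-Welfare$(c,\varepsilon)$ for one $c\ge2$ and all $\varepsilon$ would imply NP-hardness of SSE$(\eta)$ for all $\eta$. That statement is the SSEH without the requirement that $k/|V|$ be constant.

**Remark.** For $c=1$, the ratio $1-1/e$ of [BNWW26] is already optimal unless P = NP, by the hardness of maximum coverage [Fei98]. Represent each set by a positive target, and an element lying in $p$ sets by $p+1$ agents, each with one private negative neighbor. Covering an element then gains exactly $1$, and revealing a private negative target is never better than covering its agent. Under the SSEH, the threshold is therefore $\min\{1-1/e,\,1/c\}$ for every $c\ge1$.

#### Large neighborhoods

Fix $\tau=1/20000$ and a constant $L$. An instance of **Weighted Cut Gap** [Ras26, Problem 1] consists of a rational probability vector $\mu$ on a set $V$ and nonnegative rational edge weights of total at most $L$. Write $\bar U=V\setminus U$. The task is to distinguish:

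- YES: some $U$ has $\tau\le\mu(U)\le1-\tau$ and $\mathrm{cut}(U)\le1$.
- NO: every $U$ has $\mathrm{cut}(U)\ge(64/\tau)\,\mu(U)\mu(\bar U)$.

Rashkovits [Ras26, Section 3.7] derives from intermediate results of [Ope26] that this problem is NP-hard for some constant $L$.

**Theorem 4.** *For each $L$ there are constants $\beta$ and $c_0$ such that Weighted Cut Gap is solvable in polynomial time if either of the following exists:*

*(a) a polynomial-time algorithm with ratio $(\log c)^\beta/c$ on $c$-bounded instances, for some fixed $c\ge c_0$;*

*(b) a polynomial-time algorithm with ratio $\max\{c,K,\sqrt n\}^{-(1-\varepsilon)}$ on all instances, for some fixed $\varepsilon\in(0,1)$, where $c=\max_xq_x$.*

Given the cited NP-hardness, none of the three exponents in Theorem 1 can be improved unless P = NP.

*Proof sketch.* A power of the cut instance gives a hypergraph with the following gap. In the YES case, some set of density $\delta$ meets very few hyperedges. In the NO case, every set of density $\delta/2$ meets at least a quarter of them. Vertices become groups of negative targets, unions of hyperedges become agents, and the budget leaves a $\delta$ fraction of the negative targets unrevealed. The full proof is in Appendix D.

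## 4 Conclusion

Trying every split of the budget and revealing positive targets first gives the ratio $1/\min\{c,K,\sqrt n\}$. Under the stated hardness assumptions, this is exactly optimal for each fixed $c\ge2$, and optimal in the exponent for unrestricted graphs. One case remains open. When every agent has at least as many positive as negative neighbors, our analysis gives $1/2$, and we do not know the best ratio.

## A Proof of Proposition 2

Let $K=cr$ and $\Lambda=cK-1$. Create $r$ blocks of $\Lambda^K$ agents. Each block has its own $c$ negative targets, adjacent to all its agents. For $i=1,\dots,K$, the positive target $t_i$ is adjacent to a $1/\Lambda$ fraction of those agents in each block that are not adjacent to $t_1,\dots,t_{i-1}$. Every remaining agent gets a private positive target.

Every agent has $p_x=1$ and $s_x=h_x/c^2$. Revealing the $K$ negative targets gives $\mathrm{OPT}=h(\mathcal X)$.

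Suppose exactly $t_1,\dots,t_{i-1}$ are revealed, and the uncovered agents have total $h$-weight $H$. True and proxy marginal gains agree at such a set. Target $t_i$ gains $H/\Lambda$, and every other positive target gains less. A negative target gains $H/(rc^2)=H/(cK)<H/\Lambda$.

Both algorithms therefore reveal $t_1,\dots,t_K$. Their ratio is $1-(1-1/\Lambda)^K$, which tends to $1-e^{-1/c}$ as $r\to\infty$. ∎

## B Proof of Theorem 2

For an integer $k$, let $\mathrm{LP}(k)$ be the set of $(y,a,b)$ with $y\in[0,1]^{\mathcal T}$, $y(\mathcal T)\le k$, and, for every agent $x$,
$$a_x,b_x\ge0,\qquad a_x+b_x\le1,\qquad a_x\le y(N^+(x)),\qquad h_xb_x\le\rho s_x\,y(N^-(x)).$$
Put $Z=\sum_xh_x(a_x+b_x)$ and $Z^+=\sum_xh_xa_x$.

Every $S$ with $|S|\le K$ gives a point of $\mathrm{LP}(K)$ with $Z=G(S)$ and $Z^+=G(S\cap\mathcal T^+)$. To see this, take $y=\mathbf 1_S$. Set $(a_x,b_x)=(1,0)$ if $x$ is covered, and $(0,\,g_x(|S\cap N^-(x)|)/h_x)$ otherwise. Feasibility follows from Proposition 1.

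**Lemma 1.** *Given a point of $\mathrm{LP}(k)$ with $Z>0$, one can find in polynomial time a set $S$ with $|S|\le k$ and*
$$G(S)\ge\frac Z\rho+\frac{(Z^+)^2}{10Z}.$$

The second term is needed only in Appendix C.2.

*Proof.* Consider the multilinear function
$$\Psi(y)=\sum_xh_x\Big[1-\Big(1-\frac{s_x}{h_x}\,y(N^-(x))\Big)\prod_{t\in N^+(x)}(1-y_t)\Big].$$
Proposition 1 gives $\Psi(\mathbf 1_S)\le G(S)$ and $q_xs_x\le h_x$. By the latter inequality, $\Psi$ is nondecreasing on the unit cube and has nonpositive mixed second derivatives. It is therefore convex along every direction $\mathbf 1_t-\mathbf 1_{t'}$.

While two coordinates are fractional, move along the corresponding line to the better endpoint in the cube. Then round up the last fractional coordinate, if there is one. This yields $|S|\le k$ and $G(S)\ge\Psi(y)$.

Fix an agent and omit its subscript. Its bracket in $\Psi(y)$ is at least
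$$1-e^{-a}\Big(1-\frac b\rho\Big)=\frac{a+b}\rho+E,\qquad E=(1-e^{-a})\Big(1-\frac b\rho\Big)-\frac a\rho .$$
From $e^a\ge1+a+a^2/2$ we get $1-e^{-a}\ge a/(1+2a/3)$ on $[0,1]$. Using $\rho\ge2$ and $a+b\le1$,
$$E\ge\frac a2\cdot\frac{1-b-2a/3}{1+2a/3}\ge\frac{a(1-b)}{10}\ge\frac{a^2}{10(a+b)},$$
where $0/0$ is read as $0$. Sum with weights $h_x$ and apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2.* For each group, maximize $Z$ over $\mathrm{LP}(K)$ restricted to that group's agents. The value is at least the group's optimum. Dividing all variables by $w$ gives a point of $\mathrm{LP}(\lceil K/w\rceil)$, which we round by Lemma 1. Reveal the union of the $w$ resulting sets. Each group's gain is monotone, so the other groups' reveals cannot lower it. ∎

## C Proof of Theorem 3

When we say that a reduction *answers* YES or NO, we mean that it outputs a fixed instance with that answer.

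### C.1 From small-set expansion to welfare

Let $(A,k)$ be an instance of SSE$(\eta)$. We may assume $k\ge1/\eta\ge2$, since otherwise enumeration solves it.

The negative targets are $V\times[c]$, and the budget is $K=ck$. For $v\in V^c$, put
$$\nu(v)=\sum_{u\in V}\prod_{i=1}^cA_{uv_i}.$$
With $M=\lceil|V|^c/\eta\rceil$, create $\lfloor M\nu(v)\rfloor$ agents adjacent to $(v_1,1),\dots,(v_c,c)$. Give each agent $p$ private positive neighbors. All agents have the same values $h=c/(p+c)$ and $s$, and $cs/h=p/(p+c-1)$. Since $A$ is doubly stochastic, each negative target has at most $M$ adjacent agents.

**YES case.** Let $U$ be the promised set, let $f=A\mathbf 1_U$, and reveal $U\times[c]$. By Jensen's inequality,
$$\nu(U^c)\ge\sum_{u\in U}f(u)^c\ge k(1-\eta)^c,$$
where $U^c$ is the Cartesian power. Rounding loses at most $|V|^c\le\eta M$ agents. Hence
$$\mathrm{OPT}\ge W:=Mkh\,(1-(c+1)\eta).$$

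**NO case.** Any $U'$ with $k\le|U'|\le(c+1)k$ satisfies $A(U')\le\eta'k$, where $\eta'=2(c+1)^2\eta$. This is because a random $k$-subset of $U'$ contains any given pair with probability at least $1/(2(c+1)^2)$.

Let $|S|\le K$. Let $U$ be the projection of $S\cap\mathcal T^-$ to $V$, and let $f=A\mathbf 1_U$. Let $Y$ consist of $k$ vertices with the largest values of $f$. Then $f(Y)\le A(Y\cup U)\le\eta'k$, so $f\le\eta'$ outside $Y$. Since $f\le1$ and $f(V)\le ck$,
$$\sum_uf(u)^2\le(c+1)\eta'k .$$
So at most $M\binom c2\sum_uf(u)^2\le(c+1)^5\eta Mk$ agents have two or more revealed negative neighbors. At most $K\le c\eta Mk$ agents are covered. Each other agent gains $s$ or nothing. Therefore
$$G(S)\le Ms|S|+\big((c+1)^5+c\big)\eta Mk.\tag{2}$$

At $|S|=K$, the right side of (2) divided by $W$ tends to $p/(p+c-1)$ as $\eta\to0$. This proves the single-group claims, with $p=1$ giving Gap-Welfare.

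For the fairness claim, take $p=1$ and give each group its own disjoint copy of the instance. Some copy receives at most $\lceil K/w\rceil\le K/w+\eta k$ reveals. In the NO case, (2) bounds its gain by $(1/(cw)+O_c(\eta))W$. In the YES case, every group's optimum is at least $W$. ∎

### C.2 From welfare to small-set expansion

We may take $\eta$ rational. Put $\sigma=\eta/100$, $\gamma=\sigma^2$ and $\varepsilon=\gamma^2/(20c)$. Scale all gains by $c/W$, so that YES means $\mathrm{OPT}\ge c$ and NO means $\mathrm{OPT}\le1+\varepsilon$. If $K<2/\gamma$, solve the instance by enumeration. Otherwise add $K$ isolated negative targets and proceed as follows.

**Step 1: Positive targets.** Answer YES if $\mathrm{LP}(K)$ has a point with $Z\ge c$ and $Z^+\ge\gamma$. This is correct because Lemma 1 then gives
$$\mathrm{OPT}\ge\frac Zc+\frac{\gamma^2}{10Z}\ge1+\frac{\gamma^2}{10c}>1+\varepsilon.$$

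Otherwise, an optimal set $S^\star$ of a YES instance has $G(S^\star\cap\mathcal T^+)<\gamma$. Also $G(S^\star)\le G(S^\star\cap\mathcal T^+)+G(S^\star\cap\mathcal T^-)$. So a YES instance has a $K$-set $N\subseteq\mathcal T^-$ with $G(N)\ge c-\gamma$.

**Step 2: A graph on the negative targets.** For distinct $t,t'\in\mathcal T^-$, define
$$D_t=\sum_{x\sim t}s_x,\qquad B_{tt'}=\sum_{x\sim t,\ x\sim t'}\frac{s_x}{(c-1)p_x},\qquad B_{tt}=0 .$$
Row $t$ of $B$ sums to at most $D_t$. For $2\le j\le q_x$ we have $p_x\le d_x-j\le(c-1)p_x$. So (1) gives, for all $S\subseteq\mathcal T^-$,
$$D(S)+B(S)\le G(S)\le D(S)+(c-1)B(S).\tag{3}$$

Let $T_0$ consist of $K$ negative targets with the largest values $D_t$, and let $\theta$ be the smallest of these values. Answer YES if $D(T_0)>1+\gamma$. Otherwise $K\theta\le1+\gamma$, and hence $\theta\le\gamma$. In a YES instance, (3) now gives
$$1-2\gamma\le B(N)\le D(N)\le D(T_0).\tag{4}$$

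**Step 3: Removing the highest degrees.** By sorting, find a $K$-set $T_1\subseteq\mathcal T^-$ that maximizes $D(T_1)+B(T_0,T_1)$. Answer YES if
$$D(T_0)+D(T_1)+B(T_0,T_1)>2+4\gamma.\tag{5}$$

To justify this answer, let $r=|T_0\setminus T_1|$. If $r$ is odd, obtain $T_1'$ by deleting from $T_1$ one element of $T_1\setminus T_0$. If $r$ is even, let $T_1'=T_1$. Replacing $T_1$ by $T_1'$ lowers the left side of (5) by at most $2\theta\le2\gamma$.

Let $S$ consist of $T_0\cap T_1$, a random $\lceil r/2\rceil$-subset of $T_0\setminus T_1$, and an independent random half of $T_1'\setminus T_0$. Then $|S|=K$ and
$$\mathbb E\,D(S)\ge\tfrac12\big(D(T_0)+D(T_1')\big),\qquad\mathbb E\,B(S)\ge\tfrac12B(T_0,T_1').$$
The second inequality uses that a pair from $(T_0\setminus T_1)\times(T_1'\setminus T_0)$ lies in $S$ with probability at least $1/4$, and is then counted twice in $B(S)$. By (3) and (5), $\mathrm{OPT}>1+\gamma$, as required.

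If (5) fails in a YES instance, then (4) and the choice of $T_1$ give $B(T_0,N)\le8\gamma$. Hence
$$K\theta\ge D(N\setminus T_0)\ge B(N\setminus T_0)\ge B(N)-2B(T_0,N)\ge1-18\gamma.\tag{6}$$
We may therefore answer NO if $K\theta<1-18\gamma$.

**Step 4: Removing the low degrees.** Let $V_0=\{t\in\mathcal T^-\setminus T_0:D_t\ge(1-\sigma)\theta\}$.

In a YES instance, (6) gives $\sum_{t\in N\setminus T_0}(\theta-D_t)\le19\gamma$, and every term is nonnegative. A term with $t\notin V_0$ is at least $\sigma D_t$, so those targets have total $D$-weight at most $19\sigma$. Thus
$$B(N\cap V_0)\ge1-18\gamma-38\sigma\ge1-56\sigma.$$

In a NO instance, take any $U\subseteq V_0$ with $|U|\le K$, and extend it to a $K$-set using members of $T_0$. The extended set has $D$-weight at least $(1-\sigma)K\theta$. By (3),
$$B(U)\le1+\gamma-(1-\sigma)(1-18\gamma)\le20\sigma.$$

**Step 5: Making the graph regular.** Let $A$ equal $B/\theta$ on $V_0$. Row $t$ falls short of sum $1$ by some $z_t\in[0,1]$. Add $R=|V_0|+\lceil K/\sigma\rceil$ new vertices. Give weight $z_t/R$ to the pair formed by $t$ and any new vertex. Give weight $(1-z(V_0)/R)/R$ to every pair of new vertices, including diagonal pairs.

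All row sums are now $1$. Each new entry is at most $1/R$, so the new entries add at most $\sigma K$ to $A(U)$ for any $K$-set $U$. Output $(A,K)$.

Recall that $1-18\gamma\le K\theta\le1+\gamma$. In the YES case, some $K$-set has $A(U)\ge(1-56\sigma)/\theta\ge(1-\eta)K$. In the NO case, every $K$-set has $A(U)\le20\sigma/\theta+\sigma K\le\eta K$. ∎

## D Proof of Theorem 4

We may assume that $L$ is a positive integer. Put
$$\zeta=\frac{\tau}{96L},\qquad\lambda=\frac{16\zeta}\tau=\frac1{6L}.$$

### D.1 Normalization and a product inequality

For a distribution $P$ on $V\times V$, let $\mathrm{sep}(U)$ be the probability that exactly one entry of the pair lies in $U$.

**Lemma 2.** *From a Weighted Cut Gap instance one can compute in polynomial time a symmetric distribution $P$, with marginal $\pi$, such that:*

- *In the YES case, some $U$ has $\pi(U)\le1/2$, $\pi(U)\pi(\bar U)\ge0.9\tau$ and $\mathrm{sep}(U)\le\zeta$.*
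- *In the NO case, every $U$ has $\mathrm{sep}(U)\ge2\lambda\,\pi(U)\pi(\bar U)$.*

*Proof.* Let $H=64/\tau$, and let $\xi_u$ be the weighted degree of $u$ divided by $4HL$. Then $\xi(V)\le1/(2H)$. Put $\pi=(1-\xi(V))\mu+\xi$. Add weight $H(\xi_u\pi_v+\pi_u\xi_v)$ to every pair $u\ne v$, and let $\mathrm{cut}'$ be the new cut function.

The new degree of $u$ is at most $6HL\pi_u$. So we may define $P(u,v)$, for $u\ne v$, as the new weight divided by $6HL$, and fill in the diagonal to obtain marginal $\pi$. Then $\mathrm{sep}(U)=\mathrm{cut}'(U)/(3HL)$.

In the YES case, $\mathrm{cut}'(U)\le1+H\xi(V)\le2$, so $\mathrm{sep}(U)\le\zeta$. Both sides of the cut have $\pi$-measure at least $(1-\tau/128)\tau$, and we take the smaller side.

In the NO case,
$$\mathrm{cut}'(U)\ge H\big[\mu(U)\mu(\bar U)+\xi(U)\pi(\bar U)+\pi(U)\xi(\bar U)\big]\ge H\pi(U)\pi(\bar U).\qquad∎$$

Delete the vertices with $\pi_u=0$. A *random box* in $V^\ell$ is a set $C=\prod_{i=1}^\ell\{u_i,v_i\}$, where the pairs $(u_i,v_i)$ are drawn independently from $P$. Write $\Pi=\pi^{\otimes\ell}$, and let $\mathrm{dist}$ denote Hamming distance.

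**Lemma 3.** *In the NO case, every nonempty $F\subseteq V^\ell$ satisfies*
$$\mathbb E\,\mathrm{dist}(C,F)\le\lambda^{-1}\ln\big(1/\Pi(F)\big).$$

*Proof.* We show that every $\phi:V^\ell\to\mathbb R$ that is $1$-Lipschitz in Hamming distance satisfies
$$\mathbb E\max_{y\in C}\phi(y)\ge\lambda^{-1}\ln\mathbb E_\Pi\,e^{\lambda\phi}.\tag{7}$$
The lemma follows by taking $\phi=-\mathrm{dist}(\cdot,F)$.

Let $\ell=1$, so that any two values of $\phi$ differ by at most $1$. Integrating Lemma 2 over the level sets of $\phi$ gives
$$\mathbb E_P|\phi(u)-\phi(v)|\ge\lambda\,\mathbb E_{\pi\otimes\pi}|\phi(u)-\phi(v)|\ge2\lambda\operatorname{Var}_\pi\phi .$$
Since $\max\{a,b\}=(a+b+|a-b|)/2$, the left side of (7) is at least $\mathbb E_\pi\phi+\lambda\operatorname{Var}_\pi\phi$. The right side is at most this quantity, by the inequality $e^z\le1+z+z^2$ for $|z|\le1$, applied to $z=\lambda(\phi-\mathbb E_\pi\phi)$.

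For $\ell>1$, put $\psi(y_1)=\lambda^{-1}\ln\mathbb E_{y_2,\dots,y_\ell}\,e^{\lambda\phi(y)}$, which is again $1$-Lipschitz. Write $C=\{u_1,v_1\}\times C'$. By induction,
$$\mathbb E\max_C\phi\ \ge\ \mathbb E\max_{y_1\in\{u_1,v_1\}}\mathbb E_{C'}\max_{y'\in C'}\phi(y_1,y')\ \ge\ \mathbb E\max_{y_1\in\{u_1,v_1\}}\psi(y_1).$$
Now apply the case $\ell=1$ to $\psi$. ∎

### D.2 A gap for hitting hyperedges

Hyperedges below are nonempty and may be repeated.

**Lemma 4.** *There is a constant $b=b(L)$ with the following property. For every fixed $\eta\in(0,1/2]$ there are a constant $\delta\ge\eta^b$ and a polynomial-time map from Weighted Cut Gap instances to hypergraphs on a set $Y$, with hyperedges of size at most $\eta^{-b}$, such that:*

- *In the YES case, some set of at least $\delta|Y|$ vertices meets at most an $\eta$ fraction of the hyperedges.*
- *In the NO case, every set of at least $\delta|Y|/2$ vertices meets at least a quarter of the hyperedges.*

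*Proof.* Let $\ell=\max\{\ell_0,\lceil2\zeta^{-2}\ln(2/\eta)\rceil\}$, where $\ell_0$ is a sufficiently large constant depending only on $L$. Put $\alpha=\exp(-11\zeta^2\ell/\tau)$. Fix a rational $\delta\in[\alpha/4,\alpha/2]$, and put $\gamma=8^{-\ell}\delta^2/64$.

With $N=\lceil8|V|^\ell/\delta\rceil$, let $Y$ contain $\lceil N\Pi(y)\rceil$ copies of each $y\in V^\ell$. Then $N\le|Y|\le2N$.

To *sample from a box* $C$, do the following:

1. Pick a uniform point of $C$.
2. Pick a uniform set $I\subseteq[\ell]$ among those with $|I|\le2\zeta\ell$.
3. Redraw the coordinates in $I$ independently from $\pi$.
4. Output a uniform copy of the resulting point.

A random hyperedge consists of $\lceil1/\gamma\rceil$ independent samples from a single random box. Since $\ell=O(\log(1/\eta))$, both $\lceil1/\gamma\rceil$ and $1/\delta$ are at most $\eta^{-b}$ for a suitable $b$.

For fixed $\eta$, this distribution has polynomial support and can be computed in polynomial time. Round it to the uniform distribution on a polynomial-size multiset, with total variation error at most $\min\{\eta/2,1/20\}$. This multiset is the output.

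**YES case.** Take $U$ from Lemma 2 and let $\sigma=\pi(U)$. Let $F$ be the set of points with at least $j=\lceil(\sigma+3\zeta)\ell\rceil$ coordinates in $U$. We use the standard bounds
$$\Pr[\mathrm{Bin}(\ell,\sigma)=j]\ge\frac{e^{-\ell\,\mathrm{KL}(j/\ell\,\|\,\sigma)}}{\ell+1},\qquad\mathrm{KL}(z\|\sigma)\le\frac{(z-\sigma)^2}{\sigma(1-\sigma)}.$$
For $\ell\ge\ell_0$, they give
$$\Pi(F)\ge\frac1{\ell+1}\exp\Big(-\frac{\ell\,(3\zeta+1/\ell)^2}{0.9\tau}\Big)\ge\alpha.$$
So the points of $F$ have at least $\alpha N\ge\delta|Y|$ copies.

A sample from $C$ can be a copy of a point of $F$ only if at least $(\sigma+\zeta)\ell$ of the pairs defining $C$ meet $U$. Each pair meets $U$ with probability $\sigma+\mathrm{sep}(U)/2\le\sigma+\zeta/2$. By Hoeffding's inequality, this event has probability at most $e^{-\zeta^2\ell/2}\le\eta/2$. Rounding adds at most $\eta/2$.

**NO case.** Let $Z\subseteq Y$ with $|Z|\ge\delta|Y|/2$. Let $F$ be the set of points that have at least a $\delta/4$ fraction of their copies in $Z$. The points of $F$ have at least $\delta|Y|/4$ copies in total. Hence $N\Pi(F)+|V|^\ell\ge\delta N/4$, and so $\Pi(F)\ge\delta/8$.

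For $I\subseteq[\ell]$, an *$I$-fiber* is a set obtained by fixing all coordinates outside $I$. Call a fiber *thin* if $F$ has conditional measure less than $2^{-\ell}\delta/16$ in it. Let $F'$ be the set of points of $F$ that lie in no thin fiber. A union bound over $I$ gives
$$\Pi(F')\ge\delta/16\ge\alpha/64\ge\exp(-12\zeta^2\ell/\tau).$$
By Lemma 3, $\mathbb E\,\mathrm{dist}(C,F')\le\frac34\zeta\ell$. By Markov's inequality, with probability at least $1/2$ there are $y\in C$ and $y'\in F'$ that differ on a set $I$ of at most $2\zeta\ell$ coordinates.

Fix such a box. A sample picks this $y$ and this $I$ with probability at least $4^{-\ell}$. The $I$-fiber through $y$ contains $y'$, so it is not thin. The sample therefore lies in $Z$ with probability at least
$$4^{-\ell}\cdot\frac{2^{-\ell}\delta}{16}\cdot\frac\delta4=\gamma.$$
Hence $Z$ meets at least a fraction $\frac12(1-1/e)-\frac1{20}>\frac14$ of the hyperedges. ∎

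Apply Lemma 4 with $\eta=1/(2r)$, and take the unions of all ordered $r$-tuples of hyperedges. Call the result $\mathcal H_r$. Its hyperedges have size at most $r(2r)^b$, and $1/\delta\le(2r)^b$. It has the following gap:

- In the YES case, some set of density at least $\delta$ is avoided by at least half of the hyperedges.
- In the NO case, every set of density at least $\delta/2$ is avoided by at most a $(3/4)^r$ fraction of the hyperedges.

### D.3 From hypergraphs to agents

Given a hypergraph on $Y$ with $n$ hyperedges and an integer $J\ge1$, create $J$ negative targets for each vertex. Each hyperedge becomes an agent, adjacent to all targets of its vertices and to one private positive target. Set $K=J(|Y|-\lceil\delta|Y|\rceil)$.

**Lemma 5.** *If some set of density at least $\delta$ is avoided by $n_1$ hyperedges, then $\mathrm{OPT}\ge n_1/2$. If every set of density at least $\delta/2$ is avoided by at most $n_0$ hyperedges, then*
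$$\mathrm{OPT}\le K+n_0+\frac{2n}{\delta J}.$$

*Proof.* For the first claim, reveal the targets of all vertices outside the set. Each of the $n_1$ agents gains $h_x\ge1/2$.

For the second, any feasible solution leaves at least $\delta J|Y|$ negative targets unrevealed. So the vertices with at least $\delta J/2$ unrevealed targets form a set $Z$ of density at least $\delta/2$. At most $K$ agents are covered, and at most $n_0$ avoid $Z$. Every other agent emulates its positive neighbor with probability at most $2/(\delta J)$. ∎

*Proof of Theorem 4(a).* Let $r=\lceil4\ln c\rceil$, so that $(3/4)^r\le1/c$. Let $J=\lfloor c/(r(2r)^b)\rfloor$, which is positive for large $c$. Apply Lemma 5 to $\mathcal H_r$, repeating all hyperedges equally often so that $n\ge cK$.

The resulting instance is $c$-bounded and has polynomial size. In the YES case, $\mathrm{OPT}\ge n/4$. In the NO case,
$$\mathrm{OPT}\le n\Big(\frac2c+\frac{2(2r)^b}J\Big)=n\cdot O\Big(\frac{(\log c)^{2b+1}}c\Big).$$
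So $\beta=2b+2$ works for all sufficiently large $c$. ∎

*Proof of Theorem 4(b).* Fix an even integer $\Delta\ge64^{2/\varepsilon}$, and fix $r$ with $(3/4)^r\le\Delta^{-1/2}$. Repeat the hyperedges of $\mathcal H_r$ equally often until their number $M$ is sufficiently large and at least $\max\{|Y|,2/\delta\}$.

By [Alo21, Theorem 1.3], we can construct in polynomial time a $\Delta$-regular graph on these $M$ hyperedges whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt{\Delta-1}+1\le3\sqrt\Delta$.

Let $t$ be the least even integer with $2^t\ge12M$, and let $J=\Delta^{t/2}$. For each $t$-step walk, form the union of the hyperedges it visits, and apply Lemma 5 to these unions. The instance has $n=MJ^2$ agents, which is polynomial in $M$, and
$$\max\{c,K,\sqrt n\}\le MJ<2^tJ.$$

Consider a set of density $\nu$ in the expander, and let $Q$ be the corresponding principal submatrix of the normalized adjacency matrix. The fraction of walks that stay in the set is $\mathbf 1^{\mathsf T}Q^t\mathbf 1/M$. The eigenvalue bound gives $\|Q\|\le\nu+3/\sqrt\Delta$. It also shows that the Rayleigh quotient of $Q$ at $\mathbf 1$ is at least $\nu-3/\sqrt\Delta$. We apply these bounds to the set of hyperedges that avoid a given subset of $Y$.

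In the YES case, $\nu\ge1/2$, so the Rayleigh quotient is at least $1/4$. Since $t$ is even, Jensen's inequality shows that at least a fraction $\frac12\,4^{-t}$ of the walks stay in the set. Hence
$$\mathrm{OPT}\ge\tfrac14MJ^24^{-t}.$$

In the NO case, $\nu\le\Delta^{-1/2}$, so at most a fraction $4^t/J$ of the walks stay in the set. Hence
$$\mathrm{OPT}\le MJ+4^tMJ+2MJ/\delta\le3\cdot4^tM^2J.$$

The quotient of the two bounds is at least $J/(12M\cdot16^t)\ge J/32^t$. Our choice of $\Delta$ gives $J^\varepsilon\ge64^t$, so
$$J/32^t\ge2^tJ^{1-\varepsilon}>\max\{c,K,\sqrt n\}^{1-\varepsilon}.$$
An algorithm with the stated ratio therefore distinguishes the two cases. ∎
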